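\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Vp}{\mathcal{V}_p}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}
\newcommand{\op}[1]{\| #1 \|_{\infty}}
\newcommand{\ui}[1]{|\!|\!| #1 |\!|\!|}

\begin{document}

\title{On the stability of recovering the shape matrix from the spatial sign covariance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spatial sign covariance matrix of an elliptical distribution is known to determine its trace-normalized shape matrix. We show that it does so in a Lipschitz continuous way, with constants that depend neither on the dimension nor on the shape. The best constant for the Frobenius norm is $2$, and the constant $4$ is valid for all unitarily invariant norms. We also give sharp two-sided bounds on how much closer together the eigenvalues become. They imply that the fixed-point algorithm used for the inversion always converges, with its error bound halved in each step.
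\end{abstract}

\section{Introduction}

Let $X = \mu + R V^{1/2} U$ be a $p$-variate elliptical random vector, $p \ge 2$. Here $U$ is uniform on the unit sphere, $R > 0$ is independent of $U$, and the shape matrix $V$ is normalized to lie in
\[
	\Vp = \{ V \in \R^{p \times p} \mid V \mbox{ symmetric and non-negative definite}, \ \tr V = 1 \}.
\]
Write $|\cdot|$ for the Euclidean norm and $s(x) = x/|x|$, $s(0)=0$, for the spatial sign. The spatial sign covariance matrix (SSCM) $E\{ s(X-\mu) s(X-\mu)^\top \}$ does not involve the law of $R$. It therefore equals
\[
	\Phi(V) = E\left\{ s(V^{1/2}Y)\, s(V^{1/2}Y)^\top \right\}, \qquad Y \sim N_p(0,I).
\]
This formula makes sense for every non-negative definite $V \neq 0$. The map $\Phi$ takes values in $\Vp$, is continuous and scale invariant, and satisfies $\Phi(OVO^\top) = O\Phi(V)O^\top$ for orthogonal $O$. It sends $\diag(\lambda)$ to $\diag(\delta)$, where $\delta = \phi(\lambda)$ has the entries
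\begin{equation} \label{eq:delta}
	\delta_i = E\left\{ \frac{\lambda_i Y_i^2}{\sum_{k} \lambda_k Y_k^2} \right\}
	= \frac{\lambda_i}{2} \int_0^\infty \frac{dx}{(1+\lambda_i x) \prod_{k} (1+\lambda_k x)^{1/2}} .
\end{equation}
We do not assume the $\lambda_i$ to be ordered. For $p=2$ one has $\delta_i = \sqrt{\lambda_i}/(\sqrt{\lambda_1}+\sqrt{\lambda_2})$ \citep{croux2002,dvf2015}.

The integral in (\ref{eq:delta}) is Proposition 3 of \citet{dtv2016}. Their Propositions 1 and 2 state that $\phi$ is injective on normalized eigenvalues, and that $\delta_i/\delta_j < \lambda_i/\lambda_j$ whenever $\lambda_i > \lambda_j > 0$. Injectivity makes it possible to estimate $V$ by applying $\Phi^{-1}$ to a sample SSCM, but it gives no bound on the error that this step adds. Likewise, the ratio inequality does not limit how much of the separation between the eigenvalues is lost. \citet{dfv2017} compute $\Phi^{-1}$ by a fixed-point iteration, which they support by simulations and whose theory they leave open.

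The quantitative results we know of mostly treat $\Phi(V)$ as an approximation of $V$. \citet{han2018} bound $\delta_i$ by multiples of $\lambda_i$, with factors that are close to one if the effective rank is large compared with $\log p$. \citet{li2022} and \citet{elmerraji2026} control $\Phi(V)-V$ as $p \to \infty$ under the assumption that the spectrum of $pV$ stays bounded. Such bounds do not give a modulus of continuity for $\Phi^{-1}$ on $\Vp$. This note provides one, without any condition on the dimension, the rank or the condition number. All proofs are collected in the Appendix.

\section{On the inverse of the spatial sign covariance map}

We denote the trace norm, the Frobenius norm and the spectral norm by $\|\cdot\|_1$, $\|\cdot\|_F$ and $\op{\cdot}$. The first two propositions are the main results.

\begin{proposition} \label{prop:frobenius}
The map $\Phi$ is a homeomorphism of $\Vp$ onto itself. For all $V, W \in \Vp$,
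\begin{equation} \label{eq:monotone}
	\tr\left[ \{\Phi(V)-\Phi(W)\} (V-W) \right] \ \ge \ \tfrac{1}{2} \|V-W\|_F^2,
\end{equation}
and hence
\begin{equation} \label{eq:frobenius}
	\|V-W\|_F \ \le \ 2\, \|\Phi(V)-\Phi(W)\|_F .
\end{equation}
Both constants are best possible for every $p \ge 2$. If $\op{V}, \op{W} \le m$, then (\ref{eq:frobenius}) also holds with $1+4m$ in place of $2$.
\end{proposition}

The new part of Proposition \ref{prop:frobenius} is the inequalities. The $\delta_i$ are the depolarization factors of the ellipsoid with semi-axes $\lambda_i^{-1/2}$ \citep[see][]{difratta2016}, and it is known in potential theory that these fill the open simplex \citep{dibenedetto1986}. There is also a connection to quantum information. Up to a multiple of the identity, $2\Phi(V)$ is the gradient of $E(Q \log Q)$, where $Q = Y^\top V Y$. For complex Gaussian $Y$, this expectation is, up to sign and an additive constant, the subentropy of \citet{jozsa1994}, whose concavity was shown by \citet{datta2014}. \citet{zhang2026} give a sharp comparison of its concavity gaps with those of the linear entropy, using a Hessian formula of the same type as (\ref{eq:form}) below. The complex setting corresponds to real matrices whose eigenvalues come in pairs, so it does not cover (\ref{eq:monotone}), and we make no use of those results.

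Passing from (\ref{eq:frobenius}) to the spectral or the trace norm by equivalence of norms costs a factor $\sqrt{p}$. This loss can be avoided.

\begin{proposition} \label{prop:unitary}
For every unitarily invariant norm $\ui{\cdot}$ and all $V, W \in \Vp$,
\[
	\ui{V-W} \ \le \ 4\, \ui{\Phi(V)-\Phi(W)} .
\]
There is no such norm, and no $p \ge 2$, for which $4$ can be replaced by a number below $2$.
\end{proposition}

We do not claim that $4$ is optimal. No Lipschitz bound holds in the opposite direction, as the square root in the bivariate formula shows. Next we supply the missing lower bounds on the separation of the eigenvalues.

\begin{proposition} \label{prop:ratio}
Let $\diag(\lambda) \in \Vp$ and $\lambda_i > \lambda_j > 0$. Then
\[
	\sqrt{\frac{\lambda_i}{\lambda_j}} \ \le \ \frac{\delta_i}{\delta_j} \ < \ \frac{\lambda_i}{\lambda_j}
	\qquad \mbox{and} \qquad
	\delta_i - \delta_j \ \ge \ \frac{\lambda_i - \lambda_j}{2} .
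\]
The first inequality is an equality if and only if all other eigenvalues vanish. The factor $1/2$ in the last inequality is best possible.
\end{proposition}

The strict inequality is that of \citet{dtv2016}. Lower bounds on eigenvalue gaps with model-dependent constants appear, for tensor data, in \citet[Proposition 4.2]{yang2026}.

The ratio bounds compare a shape with the sphere. Two arbitrary shapes can be compared by means of Hilbert's projective metric \citep[cf.][]{birkhoff1957}. For positive definite $V$ and $W$, let $d(V,W)$ be the logarithm of the ratio of the largest to the smallest eigenvalue of $W^{-1}V$. For positive vectors, put $d(\lambda,\lambda') = d\{\diag(\lambda),\diag(\lambda')\}$.

\begin{proposition} \label{prop:hilbert}
For all positive definite $V$ and $W$ we have $d\{\Phi(V),\Phi(W)\} \le d(V,W)$. If $V$ and $W$ commute, then also $d\{\Phi(V),\Phi(W)\} \ge \frac12 d(V,W)$. In particular,
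\[
	\tfrac12\, d(\lambda,\lambda') \ \le \ d\{\phi(\lambda),\phi(\lambda')\} \ \le \ d(\lambda,\lambda')
\]
for all positive vectors $\lambda,\lambda'$. Both constants are best possible for every $p \ge 3$.
\end{proposition}

The last proposition concerns the computation of $\phi^{-1}$. Since $\delta_i = 0$ exactly when $\lambda_i = 0$, zero entries can be discarded. Given a positive $\delta$ with entries summing to one, the algorithm of \citet{dfv2017} is
\begin{equation} \label{eq:algorithm}
	\lambda^{(0)} = \delta, \qquad
	\lambda_i^{(k+1)} \ \propto \ \delta_i\, \lambda_i^{(k)} / \phi_i(\lambda^{(k)}), \qquad
	\sum\nolimits_i \lambda_i^{(k+1)} = 1 .
\end{equation}

\begin{proposition} \label{prop:algorithm}
Let $\lambda = \phi^{-1}(\delta)$, with entries summing to one. For all $k \ge 0$,
\[
	\max_i \left| \log \frac{\lambda_i^{(k)}}{\lambda_i} \right|
	\ \le \ d(\lambda^{(k)},\lambda) \ \le \ 2^{-k} \log \frac{\max_i \delta_i}{\min_i \delta_i} .
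\]
For $p=2$, the second inequality is an equality.
\end{proposition}

\section{Applications}

Let $X^{(1)},\ldots,X^{(n)}$ be independent copies of $X$, and let $S = \Phi(V)$. For known $\mu$, the sample SSCM $S_n = n^{-1}\sum_i s(X^{(i)}-\mu)s(X^{(i)}-\mu)^\top$ lies in $\Vp$ almost surely. So $\hat V_n = \Phi^{-1}(S_n)$ exists for all $n$ and $p$, including $p>n$. As $S_n$ is unbiased for $S$ and its summands have Frobenius norm one, (\ref{eq:frobenius}) gives
\[
	E \|\hat V_n - V\|_F^2 \ \le \ \frac{4\{1-\tr(S^2)\}}{n} \ \le \ \frac{4}{n}
\]
for every elliptical distribution.

For the spectral norm, note that $\op{S} \le \op{V}$. Indeed, if $\lambda_1$ is the largest eigenvalue, then $\lambda_1\delta_j \ge \delta_1\lambda_j$ by Proposition \ref{prop:ratio}, and we may sum over $j$. Thus $S_n - S$ is a sum of independent centered matrices of norm at most $b = 1/n$, and $v = \op{E(S_n-S)^2} \le \op{V}/n$. The matrix Bernstein inequality \citep[Theorem 6.1.1]{tropp2015} bounds the expected spectral norm of such a sum by $\{2v\log(2p)\}^{1/2} + b \log(2p)/3$. In terms of the effective rank $r = 1/\op{V}$, Proposition \ref{prop:unitary} now yields
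\[
	\frac{E \op{\hat V_n - V}}{\op{V}} \ \le \ 4 \left\{ \sqrt{\frac{2 r \log(2p)}{n}} + \frac{r \log(2p)}{3n} \right\}.
\]
In contrast to $S_n$, the estimator $\hat V_n$ has no error term that persists as $n \to \infty$. It also inherits the robustness of $S_n$. Replacing a fraction $\varepsilon$ of the observations by arbitrary points other than $\mu$ changes $S_n$ by $\varepsilon$ times a difference of two elements of $\Vp$. Hence $\hat V_n$ moves by at most $4\varepsilon$ in spectral norm and by at most $2\sqrt{2}\,\varepsilon$ in Frobenius norm.

Since Propositions \ref{prop:frobenius} and \ref{prop:unitary} are deterministic, they apply to any estimate of $S$ with values in $\Vp$. If $\mu$ is unknown and $X$ has no atoms, one may use the spatial Kendall's $\tau$ matrix $K_n$, the average of $s(X^{(i)}-X^{(j)})s(X^{(i)}-X^{(j)})^\top$ over all pairs $i<j$. It is unbiased for $S$ \citep[see][]{dtv2016}. The variance of a $U$-statistic of order two is at most $2/n$ times that of its kernel, so $E\|\Phi^{-1}(K_n)-V\|_F^2 \le 8/n$.

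Finally, spatial signs are also used for functional data \citep{locantore1999,gervini2008}. Let $\mathcal{V}_\infty$ be the set of non-negative self-adjoint operators of trace one on a separable real Hilbert space. Define $\Phi(V) = E\{s(Z) \otimes s(Z)\}$, where $Z$ is centered Gaussian with covariance operator $V$. Because our constants are free of $p$, the results carry over.

\begin{corollary} \label{cor:functional}
The map $\Phi$ is a bijection of $\mathcal{V}_\infty$ onto itself. Its inverse is Lipschitz continuous with constant $2$ in the Hilbert--Schmidt norm, and with constant $4$ in every Schatten norm, including the trace norm and the operator norm.
\end{corollary}

\appendix
\section{Proofs}

Let $\Sym$ be the space of symmetric $p\times p$ matrices with inner product $\tr(GH)$, and let $\Sym_0$ be its subspace of matrices of trace zero. By (\ref{eq:delta}) and orthogonal equivariance,
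\[
	\Phi(V) = \frac12 \int_0^\infty V (I+xV)^{-1} \det(I+xV)^{-1/2}\, dx .
\]
On the positive definite cone, the integrand and its derivatives with respect to $V$ are $O(x^{-1-p/2})$, locally uniformly. So $\Phi$ is continuously differentiable there. Denote its derivative at $V$ by $L = L_V$. By equivariance, it is enough to study $L$ at $V = \diag(\lambda)$ with positive $\lambda$. For $x \ge 0$ put
\[
	a_i = \frac{1}{1+\lambda_i x}, \qquad b_i = 1-a_i = \lambda_i x a_i, \qquad
	D = \prod\nolimits_k (1+\lambda_k x)^{1/2},
\]
as well as $A = \diag(a)$ and $B = \diag(b)$. We write
\[
	\av{u} = \frac12\int_0^\infty \frac{u(x)}{D(x)}\,dx, \qquad f_i = \av{a_i}, \qquad c_{ij} = \av{a_i a_j},
\]
so that $\delta_i = \lambda_i f_i$. The derivative of $V(I+xV)^{-1}$ in direction $H$ is $AHA$, and that of $\log\det(I+xV)$ is $x \tr(AH)$. Therefore
\begin{equation} \label{eq:L}
	L[H] = \av{ AHA - \tfrac12 \tr(AH) B }, \qquad H \in \Sym .
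\end{equation}
As $\Phi$ is scale invariant and has constant trace, $L[V]=0$ and $L$ maps into $\Sym_0$. For $G,H \in \Sym_0$ we have $\tr(BG) = -\tr(AG)$, whence
\[
	\tr(G L[H]) = \av{\tr(GAHA) + \tfrac12\tr(AG)\tr(AH)} .
\]
Thus $L$ is self-adjoint on $\Sym_0$, and
\begin{equation} \label{eq:form}
	\tr(H L[H]) = \sum_{i,j} c_{ij} H_{ij}^2 + \frac12 \av{ \Big(\sum\nolimits_i a_i H_{ii}\Big)^2 }, \qquad H \in \Sym_0 .
\end{equation}
The coefficient $c_{ii}$ can be smaller than $1/2$. The next lemma shows that the second term in (\ref{eq:form}) always makes up for this.

\begin{lemma} \label{lem:diagonal}
Let $\sum_i \lambda_i = 1$ and $\kappa_i = 2c_{ii}$. For every $h \in \R^p$ with $\sum_i h_i = 0$,
\[
	\sum\nolimits_i \kappa_i h_i^2 + \av{ \Big(\sum\nolimits_i a_i h_i\Big)^2 } \ \ge \ |h|^2 .
\]
\end{lemma}

\begin{proof}
Let $\omega = \sum_k \lambda_k a_k = 2D'/D$. Since $a_i' = -\lambda_i a_i^2$, integration by parts gives
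\begin{equation} \label{eq:parts}
	\av{\omega a_i} = \int_0^\infty a_i \frac{D'}{D^2}\,dx = 1 - \lambda_i \int_0^\infty \frac{a_i^2}{D}\,dx = 1-\lambda_i\kappa_i .
\end{equation}
Multiplying by $\lambda_i$ and summing, we find that $\gamma = \av{\omega^2} = 1 - \sum_i \lambda_i^2\kappa_i \in (0,1)$. Define
\[
	y_i = \lambda_i \sqrt{2\kappa_i/\gamma}, \qquad g_i = \sqrt{\kappa_i}\, h_i ,
\]
and note that $\gamma(1+|y|^2/2) = 1$.

We apply the Cauchy--Schwarz inequality twice. First, (\ref{eq:parts}) and $\sum_i h_i=0$ give $\av{\omega\sum_i a_i h_i} = -\sum_i \lambda_i\kappa_i h_i$. The left-hand side of the assertion is therefore at least
\begin{equation} \label{eq:lower}
	|g|^2 + \frac{1}{\gamma}\Big(\sum\nolimits_i \lambda_i\kappa_i h_i\Big)^2 = |g|^2 + \frac12 (y^\top g)^2 .
\end{equation}
Second, (\ref{eq:parts}) gives $1 - \lambda_i\kappa_i \le \sqrt{\gamma\kappa_i/2}$, which is the same as $1 \le (1+y_i)\sqrt{\gamma\kappa_i/2}$. Hence
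\[
	1/\kappa_i \ \le \ \gamma(1+y_i)^2/2 \ \le \ \gamma(1+y_i^2) .
\]
We combine this with the identity
\[
	|y|^2|g|^2 + (y^\top g)^2 - 2\sum\nolimits_i y_i^2 g_i^2 = \sum\nolimits_{i<j} (y_i g_j + y_j g_i)^2 \ \ge \ 0
\]
and obtain
\[
	|h|^2 = \sum_i \frac{g_i^2}{\kappa_i}
	\ \le \ \gamma\Big\{ |g|^2 + \frac{|y|^2|g|^2 + (y^\top g)^2}{2} \Big\}
	= |g|^2 + \frac{\gamma}{2}(y^\top g)^2 .
\]
As $\gamma<1$, this does not exceed (\ref{eq:lower}).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:frobenius}]
Let $\Vp^\circ$ be the set of positive definite elements of $\Vp$. By (\ref{eq:form}) and Lemma \ref{lem:diagonal}, the inequality
\begin{equation} \label{eq:coercive}
	\tr(H L_V[H]) \ \ge \ \tfrac12\|H\|_F^2
\end{equation}
holds for diagonal $V \in \Vp^\circ$ and diagonal $H \in \Sym_0$. Integrating along a segment proves (\ref{eq:monotone}) for diagonal $V,W \in \Vp^\circ$. If $W$ arises from $V$ by interchanging $\lambda_i$ and $\lambda_j$, this reads
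\begin{equation} \label{eq:gap}
	(\delta_i-\delta_j)(\lambda_i-\lambda_j) \ \ge \ \tfrac12(\lambda_i-\lambda_j)^2 .
\end{equation}
Now $\lambda_i a_i - \lambda_j a_j = (\lambda_i-\lambda_j)a_i a_j$, so $\delta_i-\delta_j = (\lambda_i-\lambda_j)c_{ij}$. Thus $c_{ij} \ge 1/2$ whenever $\lambda_i \ne \lambda_j$, and by continuity for all $i \neq j$. In view of (\ref{eq:form}), inequality (\ref{eq:coercive}) holds for all $H \in \Sym_0$, and by equivariance at all $V \in \Vp^\circ$. Integration along the segment from $W$ to $V$ gives (\ref{eq:monotone}) on $\Vp^\circ$, and continuity extends it to $\Vp$. The Cauchy--Schwarz inequality then yields (\ref{eq:frobenius}).

From $1+t \le e^t$ we get $a_i a_j/D \ge \exp\{-(\lambda_i+\lambda_j+1/2)x\}$, and so $c_{ij} \ge 1/(1+2\lambda_i+2\lambda_j)$ for all $i,j$. Where $\op{V} \le m$, we may therefore replace $1/2$ by $1/(1+4m)$ in (\ref{eq:coercive}). This set is convex, and the last claim of the proposition follows in the same way.

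By (\ref{eq:frobenius}), $\Phi$ is injective. It preserves the rank, so $\Phi(\Vp^\circ) = \Phi(\Vp)\cap\Vp^\circ$. This set is closed in $\Vp^\circ$ because $\Phi(\Vp)$ is compact. It is open in $\Vp^\circ$ by (\ref{eq:coercive}) and the inverse function theorem. Hence $\Phi$ is a diffeomorphism of the connected set $\Vp^\circ$ onto itself. By compactness, it is a homeomorphism of $\Vp$ onto itself.

For sharpness, take $V = \diag(t,1-t,0,\ldots,0)$ and $W = \diag(1-t,t,0,\ldots,0)$. The bivariate formula gives
\begin{equation} \label{eq:sharp}
	V - W = \big(\sqrt{t}+\sqrt{1-t}\big)^2 \{\Phi(V)-\Phi(W)\},
\end{equation}
and the factor tends to $2$ as $t \to 1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unitary}]
The second claim follows from (\ref{eq:sharp}). For the first, by Ky Fan's dominance theorem \citep[Theorem IV.2.2]{bhatia1997} it suffices to treat the norms $\|\cdot\|_{(k)}$, the sums of the $k$ largest singular values. Padding matrices with zeros, we may assume $p \ge 3$. The idea is to show that the inverse of $L$ on $\Sym_0$ differs from a multiple of the identity by an operator that is bounded from the spectral norm to the Frobenius norm.

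Fix $V = \diag(\lambda) \in \Vp^\circ$. Since $p\ge3$, we have $x/D \to 0$ as $x \to \infty$, and $\av{1}$ is finite. Put $\beta = 1/\av{1}$. As $\tr B = 2xD'/D$, integration by parts shows that $\av{u \tr B} = 2\av{(xu)'}$ for $u=1$ and for $u = b_j$. With $(xb_j)' = b_j + a_j b_j = 1-a_j^2$, this gives
\begin{equation} \label{eq:moments}
	\beta\av{\tr B} = 2, \qquad \av{b_j \tr B} = 2\av{1-a_j^2} .
\end{equation}
Define a self-adjoint operator on $\Sym$ by
\[
	M[H] = \beta \av{ H - AHA - \tfrac12\tr(BH)B } .
\]
By (\ref{eq:moments}), $M[I]=0$. By (\ref{eq:L}), $M[H] = H - \beta L[H]$ for $H \in \Sym_0$. We claim that
\begin{equation} \label{eq:M}
	0 \ \le \ \tr(H M[H]) \ \le \ 4\op{H}^2, \qquad H \in \Sym .
\end{equation}
To see this, write
\[
	\tr(H M[H]) = \beta\sum_{i,j} \av{1-a_i a_j} H_{ij}^2 - \frac{\beta}{2}\av{\Big(\sum\nolimits_j b_j H_{jj}\Big)^2} .
\]
Since $(\sum_j b_j H_{jj})^2 \le \tr(B)\sum_j b_j H_{jj}^2$, the second identity in (\ref{eq:moments}) shows that the subtracted term is at most the part of the double sum with $i=j$. This proves the lower bound. For the upper bound, drop the subtracted term and use $1-a_i a_j \le b_i+b_j$. What remains is at most
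\[
	2\beta\sum\nolimits_i \av{b_i}(H^2)_{ii} \ \le \ 2\beta\av{\tr B}\op{H}^2 = 4\op{H}^2 .
\]

Let $L^{-1}$ be the inverse of $L$ on $\Sym_0$. Define a self-adjoint operator $N$ on $\Sym$ by $N[I]=0$ and $N[H] = L^{-1}[H]-\beta H$ for $H \in \Sym_0$. Choose an orthonormal basis of $\Sym_0$ consisting of eigenvectors of $L$. By (\ref{eq:coercive}), each eigenvalue $\ell$ is at least $1/2$. The corresponding eigenvalues of $M$ and $N$ are $\nu = 1-\beta\ell$ and $\nu/\ell$. By (\ref{eq:M}) we have $0 \le \nu \le 1-\beta/2$. In particular $\beta \le 2$, and
\[
	(\nu/\ell)^2 \ \le \ 4(1-\beta/2)\,\nu \ \le \ 4(1-\beta/4)^2\,\nu .
\]
Both $M$ and $N$ vanish at $I$. Consequently, for all $H \in \Sym$,
\[
	\|N[H]\|_F^2 \ \le \ 4(1-\beta/4)^2 \tr(HM[H]) \ \le \ (4-\beta)^2\op{H}^2 .
\]
The self-adjoint operator $T[H] = \beta H + N[H]$ thus satisfies $\op{T[H]} \le 4\op{H}$ on $\Sym$, and it agrees with $L^{-1}$ on $\Sym_0$. By duality, also $\|T[H]\|_1 \le 4\|H\|_1$ on $\Sym$.

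Given $H \in \Sym$ with $k$th largest singular value $\sigma$, let $H_2$ be obtained by clipping the eigenvalues of $H$ to $[-\sigma,\sigma]$, and let $H_1 = H-H_2$. Then $\|H\|_{(k)} = \|H_1\|_1 + k\op{H_2}$, and so
\[
	\|T[H]\|_{(k)} \ \le \ \|T[H_1]\|_1 + k\op{T[H_2]} \ \le \ 4\|H\|_{(k)} .
\]
By equivariance, $\|L_V^{-1}[H]\|_{(k)} \le 4\|H\|_{(k)}$ for all $V \in \Vp^\circ$ and $H \in \Sym_0$.

Finally, for $V,W \in \Vp^\circ$ let $V_\tau = \Phi^{-1}\{\tau\Phi(V)+(1-\tau)\Phi(W)\}$. Then
\[
	V-W = \int_0^1 L_{V_\tau}^{-1}[\Phi(V)-\Phi(W)]\,d\tau .
\]
This proves the assertion on $\Vp^\circ$, and by continuity on $\Vp$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ratio}]
The bound on $\delta_i-\delta_j$ and its sharpness follow from (\ref{eq:gap}), extended by continuity, and from (\ref{eq:sharp}). For the ratio, write $(Y_i,Y_j) = \rho(\cos\alpha,\sin\alpha)$ and
\[
	w = \rho^{-2}\sum\nolimits_{k\ne i,j}\lambda_k Y_k^2, \qquad u = \sqrt{\lambda_i+w}, \qquad v = \sqrt{\lambda_j+w} .
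\]
The angle $\alpha$ is uniform and independent of $w$, and $\sum_k \lambda_k Y_k^2 = \rho^2(u^2\cos^2\alpha+v^2\sin^2\alpha)$. Averaging over $\alpha$ in (\ref{eq:delta}) by means of the bivariate formula gives
\[
	\delta_i = \lambda_i\, E\Big\{\frac{1}{u(u+v)}\Big\}, \qquad \delta_j = \lambda_j\, E\Big\{\frac{1}{v(u+v)}\Big\} .
\]
Let $\tilde E$ denote expectation after reweighting the law of $w$ proportionally to $1/\{v(u+v)\}$. Then
\begin{equation} \label{eq:polar}
	\frac{\delta_i}{\delta_j} = \frac{\lambda_i}{\lambda_j}\, \tilde E\Big(\frac{v}{u}\Big) .
\end{equation}
It remains to observe that $\sqrt{\lambda_j/\lambda_i} \le v/u < 1$, with equality on the left exactly when $w=0$.
\end{proof}

The remaining results need a differential version of the square root bound. From here on, $\lambda$ need not be normalized.

\begin{lemma} \label{lem:slope}
If $\lambda$ is positive, $i \neq j$ and $\lambda_i \ge \lambda_j$, then $\partial \log(\delta_i/\delta_j)/\partial\log\lambda_i \ge 1/2$.
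\end{lemma}

\begin{proof}
Formula (\ref{eq:polar}) holds for all positive $\lambda$. It says that $\delta_i/\delta_j = \sqrt{\lambda_i}\,\tilde E(z)/\lambda_j$ with $z = \sqrt{\lambda_i}\,v/u$. So we must show that $\partial \tilde E(z)/\partial\lambda_i \ge 0$. The law of $w$ does not depend on $\lambda_i$, and the logarithmic derivative of the weight $1/\{v(u+v)\}$ is $\xi = -1/\{2u(u+v)\}$. All functions involved are bounded in $w$, locally uniformly in $\lambda_i$. Hence
\[
	\frac{\partial}{\partial\lambda_i}\tilde E(z) = \tilde E\Big\{ \frac{z}{2}\Big(\frac{1}{\lambda_i}-\frac{1}{u^2}\Big)\Big\} + \big\{\tilde E(z\xi) - \tilde E(z)\tilde E(\xi)\big\} .
\]
The first term is non-negative because $u^2 \ge \lambda_i$. The second is the covariance of two non-decreasing functions of $w$, where for $z$ we use $\lambda_i \ge \lambda_j$. It is thus non-negative as well.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hilbert}]
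Let $\osc$ denote the difference between the largest and the smallest entry of a vector, or eigenvalue of a symmetric matrix. For positive definite $V$ and $G \in \Sym$, put
\[
	\Gamma[G] = \Phi(V)^{-1/2} L_V[V^{1/2}GV^{1/2}]\,\Phi(V)^{-1/2} ,
\]
so that $\Gamma[I]=0$. Let $V = \diag(\lambda)$ and $F = \diag(f)$. From (\ref{eq:L}) and $\lambda_k a_k b_i = \lambda_i a_i b_k$ we get
\begin{equation} \label{eq:Gamma}
	\Gamma[G] = F^{-1/2}\av{AGA}F^{-1/2} - \diag\Big(\sum\nolimits_k q_{ik}G_{kk}\Big)_{1 \le i \le p},
	\qquad q_{ik} = \frac{\av{a_i b_k}}{2f_i} .
\end{equation}
Taking $G=I$ shows that
\begin{equation} \label{eq:rows}
	\sum\nolimits_k q_{ik} = c_{ii}/f_i = 1-2q_{ii} .
\end{equation}
Moreover, $2q_{ik}$ is the mean of the increasing function $b_k$ under the probability density proportional to $a_i/D$. If $\lambda_i \ge \lambda_j$, the likelihood ratio $a_j/a_i$ is non-decreasing in $x$. Therefore
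\begin{equation} \label{eq:order}
	\lambda_i \ge \lambda_j \quad \Longrightarrow \quad q_{ik} \le q_{jk} \ \mbox{ for all } k .
\end{equation}

\emph{Upper bound.} Let $\lambda_p$ be the smallest eigenvalue, and let $0 \preceq G \preceq I$. The first term in (\ref{eq:Gamma}) is non-negative definite. Applying this and (\ref{eq:order}) to $G$ and to $I-G$, we find
\[
	-\Big(\sum\nolimits_k q_{pk}G_{kk}\Big) I \ \preceq \ \Gamma[G] = -\Gamma[I-G] \ \preceq \ \Big\{\sum\nolimits_k q_{pk}(1-G_{kk})\Big\} I .
\]
So $\osc\Gamma[G] \le \sum_k q_{pk} \le 1$ by (\ref{eq:rows}). By linearity and equivariance, $\osc\Gamma[G] \le \osc G$ for all $G \in \Sym$ and at every positive definite $V$.

Now let $C = \log(W^{-1/2}VW^{-1/2})$, $V_\tau = W^{1/2}e^{\tau C}W^{1/2}$ and $S_\tau = \Phi(V_\tau)$. The matrix $V_\tau^{-1/2}\dot V_\tau V_\tau^{-1/2}$ is similar to $C$, and $\osc C = d(V,W)$. For non-zero $y,z \in \R^p$ it follows that
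\[
	\frac{d}{d\tau}\log\frac{y^\top S_\tau y}{z^\top S_\tau z} \ \le \ \osc\big(S_\tau^{-1/2}\dot S_\tau S_\tau^{-1/2}\big) \ \le \ d(V,W) .
\]
Integrating over $[0,1]$ and maximizing over $y$ and $z$ gives $d(S_1,S_0) \le d(V,W)$.

\emph{Lower bound.} Commuting matrices can be diagonalized simultaneously, so it suffices to consider $\phi$. Let $\theta = \log\lambda$ and $\Psi(\theta) = \theta - \log\phi(e^\theta)$, entrywise. Since $\partial\log\delta_i/\partial\theta_k = \Gamma[e_k e_k^\top]_{ii}$, equations (\ref{eq:Gamma}) and (\ref{eq:rows}) show that the Jacobian $P$ of $\Psi$ has the entries
\[
	P_{ik} = q_{ik} \quad (k \neq i), \qquad P_{ii} = 3q_{ii},
\]
and that its rows sum to one. We bound its ergodicity coefficient in the sense of \citet{dobrushin1956}. Let $i \neq j$ and $\lambda_i \ge \lambda_j$. By (\ref{eq:order}), $P_{ik}-P_{jk} \le 0$ for all $k \ne i$, and these differences add up to $-(P_{ii}-P_{ji})$. For every $g \in \R^p$ we thus have $|(Pg)_i-(Pg)_j| \le (P_{ii}-P_{ji})\osc g$. By Lemma \ref{lem:slope},
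\[
	P_{ii}-P_{ji} = 1 - \partial\log(\delta_i/\delta_j)/\partial\theta_i \ \le \ 1/2 .
\]
Hence $\osc(Pg) \le \frac12\osc g$. Integration along a segment gives
\begin{equation} \label{eq:contraction}
	\osc\{\Psi(\theta)-\Psi(\theta')\} \ \le \ \tfrac12\osc(\theta-\theta'), \qquad \theta,\theta' \in \R^p .
\end{equation}
As $d(\lambda,\lambda') = \osc(\theta-\theta')$, the lower bound follows from the triangle inequality for $\osc$.

\emph{Sharpness.} Let $p \ge 3$, $\lambda' = (1,\ldots,1)$ and $t \downarrow 0$. In both of the following examples, $d(\lambda,\lambda') = \log(1/t)$.

For $\lambda = (1,t,\ldots,t)$ and $Z = Y_2^2+\ldots+Y_p^2$, we have $(p-1)\delta_2 \ge \frac12 \Pr(Y_1^2 \le tZ) \ge c\sqrt{t}$ with some $c>0$. So $\log(\delta_1/\delta_2) \le \frac12\log(1/t)+O(1)$.

For $\lambda = (1,\ldots,1,t)$, we have $\delta_1 \ge 1/p$ and
\[
	\delta_p \ \le \ \frac{t}{2}\int_0^\infty\frac{dx}{(1+tx)(1+x)} = \frac{t\log(1/t)}{2(1-t)} .
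\]
So $\log(\delta_1/\delta_p) \ge \{1-o(1)\}\log(1/t)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:algorithm}]
The first inequality holds because $\lambda^{(k)}$ and $\lambda$ have the same sum, so that the range of the numbers $\log(\lambda_i^{(k)}/\lambda_i)$ straddles zero. Let $\theta^{(k)} = \log\lambda^{(k)}$ and $\theta = \log\lambda$. Up to a constant vector, (\ref{eq:algorithm}) reads $\theta^{(k+1)} = \log\delta+\Psi(\theta^{(k)})$, whereas $\theta = \log\delta+\Psi(\theta)$. By (\ref{eq:contraction}), $d(\lambda^{(k)},\lambda) \le 2^{-k}d(\delta,\lambda)$. Since $\Psi(0)$ is a constant vector, (\ref{eq:contraction}) and Proposition \ref{prop:hilbert} give
\[
	d(\delta,\lambda) = \osc\{\Psi(\theta)-\Psi(0)\} \ \le \ \tfrac12\osc\theta \ \le \ \osc(\log\delta) .
\]
For $p=2$, $\Psi(\theta)$ equals $\theta/2$ up to a constant vector, so that all these bounds on $d$ are equalities.
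\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:functional}]
Let $(e_k)$ be an orthonormal basis, let $Y_1, Y_2, \ldots$ be independent standard normal variables, and put $Z_V = \sum_k Y_k V^{1/2}e_k$. The inequality of \citet{powers1970}, $\|V^{1/2}-W^{1/2}\|_F^2 \le \|V-W\|_1$, shows that $E|Z_V-Z_W|^2 \le \|V-W\|_1$. As $Z_V \ne 0$ almost surely, bounded convergence implies that $\Phi$ is continuous in the trace norm.

Operators of finite rank are dense in $\mathcal{V}_\infty$ for this norm, and any two of them are supported on a common subspace of finite dimension. All Schatten norms are dominated by the trace norm. So the inequalities of Propositions \ref{prop:frobenius} and \ref{prop:unitary} extend to $\mathcal{V}_\infty$, and $\Phi$ is injective.

Given $S \in \mathcal{V}_\infty$, choose $S^{(k)} \in \mathcal{V}_\infty$ of finite rank with $\|S^{(k)}-S\|_1 \to 0$. By Proposition \ref{prop:frobenius}, $S^{(k)} = \Phi(V^{(k)})$ for some $V^{(k)} \in \mathcal{V}_\infty$. By Proposition \ref{prop:unitary}, the $V^{(k)}$ form a Cauchy sequence in the trace norm. Their limit $V \in \mathcal{V}_\infty$ satisfies $\Phi(V)=S$.
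\end{proof}

\end{document}
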